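# Randomness Optimal Permutations from Random Masks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that random masks, alternated with one fixed public permutation, imitate a random permutation at the optimal rate up to a constant factor. The public permutation is a three-step Feistel network with a low-degree polynomial as its round function. On a domain of size $d$, one masked round has norm $O(d^{-1/6})$ in every non-trivial irreducible representation of the alternating group. Hence about $3k$ masks give an almost $k$-wise independent permutation for every $k\le d-2$, while about $k$ are necessary. With a second public permutation, $k+o(k)$ masks suffice for all growing $k\le d^{o(1)}$. This makes explicit the bound that Liu, Tessaro and Vaikuntanathan proved for key-alternating ciphers by the probabilistic method. For every large $d$ and all $k$ and $\varepsilon$, we also obtain $k$-wise independent permutations with relative error $\varepsilon$ that use $O(k\log d+\log(1/\varepsilon))$ random bits and $O(k+\log_d(1/\varepsilon))$ word operations.

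**Keywords:** Feature Hashing, Limited Independence, Key-Alternating Ciphers, Expanders.

## 1. Introduction

Many sketches of sparse, high-dimensional binary data begin by shuffling the $d$ features. MinHash (Broder et al., 1998) is the standard example. A uniform shuffle costs $\Theta(d\log d)$ random bits, which must be stored and shared by everyone who computes a sketch. To avoid this cost, Pratap et al. (2020) proposed MaskHash, which replaces the shuffle by an XOR with a random mask of $\log d$ bits. They left its analysis open. They also asked for a masking method that uses less randomness and needs no assumption on the data, and they suggested that masks could stand in for random permutations in general. In this work we determine how many masks that takes.

**An observation about masks.** Masks form a group, so applying several in a row gains nothing. The natural repair is to put a fixed non-linear permutation between consecutive masks. In cryptography this design is called a *key-alternating cipher*, and AES is an instance. Liu et al. (2021) proved that for most choices of the public permutations, $k+o(k)$ rounds make any $k$ outputs almost uniform. Their proof does not exhibit such permutations, and a typical permutation takes $\Theta(d\log d)$ bits to describe. Their results for concrete round functions concern $k=2$.

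**Why the number of masks matters.** Each mask costs $\log d$ random bits and one evaluation of the public permutation. The number of masks therefore governs both randomness and running time. For hash *functions*, a random polynomial gives $k$-wise independence with $k$ random words and $O(k)$ operations (Wegman and Carter, 1981). We seek the same costs for permutations, for all $k$.

### 1.1. Our Contribution

We propose an algorithm called MaskShuffle. Three definitions are needed to state its guarantees.

**Definition 1.** Let $|\Omega|=d$, and let $\Omega^{(k)}$ be the set of $k$-tuples of distinct elements. A random permutation $\Pi$ of $\Omega$ is *$\varepsilon$-almost $k$-wise independent* if, for each $\mathbf x\in\Omega^{(k)}$, the tuple $\Pi(\mathbf x)$ is within statistical distance $\varepsilon$ of uniform on $\Omega^{(k)}$. It has *relative error* $\varepsilon$ if every value of $\Pi(\mathbf x)$ has probability $(1\pm\varepsilon)/|\Omega^{(k)}|$.

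**Definition 2.** Let $\Omega$ be an abelian group and $\tau_a(x)=x+a$. An *$r$-round masking scheme* is a permutation $\tau_{a_r}\sigma_r\cdots\tau_{a_1}\sigma_1\tau_{a_0}$, where the $\sigma_i$ are fixed permutations and the masks $a_i$ are independent and uniform.

**Definition 3.** Let $q$ be a power of a prime $p$. A polynomial $f\in\mathbb F_q[z]$ of degree $e$ is *admissible* if either (a) $3\le e<p$, or (b) $p=2$ and $e=31$. For $m\ge3$, let $\sigma$ be the permutation of $\Omega=\mathbb F_q^m$ that performs, in order,

$$x_2\mathrel{+}=f(x_1),\quad x_3\mathrel{+}=f(x_2),\quad\dots,\quad x_m\mathrel{+}=f(x_{m-1}),\quad x_1\mathrel{+}=f(x_m).$$

*MaskShuffle* is the masking scheme in which every $\sigma_i$ equals $\sigma$.

This $\sigma$ is a type-1 generalized Feistel network (Zheng et al., 1989). In case (b), $\Omega$ is $\{0,1\}^n$ and masking is XOR. Our main result concerns a single round.

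**Theorem 4.** *Let $f$ be admissible and $m\ge3$. For every finite-dimensional unitary representation $\pi$ of $\mathrm{Alt}(\Omega)$ with no non-zero invariant vector,*

$$\big\|\,\mathbb E_{a\in\Omega}\ \pi(\tau_{-a}\,\sigma\,\tau_a)\big\|\ \le\ \lambda:=6e\sqrt{m/q}.$$

**Corollary 5.** *For every $k\le d-2$, MaskShuffle with $r$ rounds is $(d^{k/2}\lambda^r)$-almost $k$-wise independent, and its relative error is at most $d^k\lambda^r$. In particular, for $m=3$ and fixed $e$,*

$$\big\lceil(1+o(1))\,(3k+6\log_d(1/\varepsilon))\big\rceil$$

*rounds give $\varepsilon$-almost $k$-wise independence. The $o(1)$ tends to zero with growing $d$, uniformly in $k$ and $\varepsilon$.*

The same $\sigma$ serves every $k$, and the number of masks is within a factor $3+o(1)$ of optimal for large $k$. Indeed, $r+1$ masks yield at most $d^{r+1}$ permutations, while $|\Omega^{(k)}|\ge(d/3)^k$. So error $1/2$ forces $r+1\ge(1-o(1))k$. The next theorem removes the factor 3 when $k\le d^{o(1)}$.

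**Theorem 6.** *Let $n$ be a sufficiently large multiple of $3$. Let $2\le k\le2^n-2$, $0<\varepsilon<1$ and $s=\log(2/\varepsilon)/n$. There is an explicit $\varepsilon$-almost $k$-wise independent masking scheme on $\{0,1\}^n$, with XOR masks, that has*

$$k+O\Big(1+\frac{k\log k}{n}+\sqrt{ks}+s\Big)$$

*rounds. It uses at most two public permutations, each computed by $O(1)$ operations in a binary field. The number of rounds is $k+o(k)$ whenever $k\to\infty$, $\log k=o(n)$ and $\log(1/\varepsilon)=o(kn)$.*

If we do not insist on the form in Definition 2, the domain can have any size.

**Theorem 7.** *For every sufficiently large $d$, every $1\le k\le d$ and every $0<\varepsilon<1$, there is a $k$-wise independent permutation of $\{1,\dots,d\}$ with relative error $\varepsilon$ that uses $O(k\log d+\log(1/\varepsilon))$ random bits. Given a prime depending only on $d$, the permutation and its inverse are evaluated with $O(k+\log_d(1/\varepsilon))$ arithmetic operations on $O(\log d)$-bit integers.*

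**Table 1:** Almost $k$-wise independent permutations, with $\ell=k\log d+\log(1/\varepsilon)$.

| Construction | Range | Random bits | Evaluation |
|---|---|---|---|
| This work, Theorem 7 | all $k,\varepsilon$ | $O(\ell)$ | $O(\ell/\log d)$ word operations |
| This work, Theorem 6 | $k\le d^{o(1)}$, $\varepsilon\ge d^{-o(k)}$ | $(1+o(1))k\log d$ | $k+o(k)$ explicit rounds |
| Liu et al. (2021) | existence only | $(1+o(1))k\log d$ | $k+o(k)$ non-explicit rounds |
| Naor and Reingold (1999) | $\varepsilon\approx k^2/\sqrt d$ | $O(k\log d)$ | $O(k)$ field operations |
| Kaplan et al. (2009) | all $k,\varepsilon$ | $O(\ell)$ | $\mathrm{poly}(\ell)$ time |
| Walk on the expanders of Kassabov (2007) | all $k,\varepsilon$ | $O(\ell)$ | $O(\ell)$ steps |

Other constructions put randomness into the wiring or the S-boxes. These include random reversible circuits (Gretta et al., 2024; Chen et al., 2024) and networks with secret random S-boxes (Liu et al., 2023). We know of no earlier explicit masking scheme that reaches almost $k$-wise independence in $O(k)$ rounds for general $k$.

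The closest work in technique is that of Caprace and Kassabov (2023). They show that cyclically arranged maps $x_i\mathrel{+}=x_{i+1}^{e_i}$ over large prime fields generate groups with property (T) and alternating quotients. They use the method of angles between subgroups (Dymara and Januszkiewicz, 2002; Ershov and Jaikin-Zapirain, 2010). Our Lemmas 14, 16 and 17 adapt these ideas, and Lemma 14 is a variant of their Theorem 3.2.

That method concerns averages over subgroups, which masks do not directly provide. A mask only shifts the argument of $f$, and the leading term of $f$ is never random. Lemma 13 extracts a subgroup average from the shift. Lemma 15 removes the fixed non-linear maps that remain between these averages.

### 1.2. Applicability of our results

**Sketching sparse binary data.** Two vectors with at most $\psi$ ones each see a permutation at no more than $2\psi$ indices. So $O(\psi\log d)$ random bits reproduce, up to a small relative error, the pairwise behavior of *any* sketch based on one random permutation (Corollary 19). No assumption on the data is needed. We also bound the number of buckets of MaskHash (Proposition 18), which Pratap et al. (2020) left open.

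**Block ciphers.** Relative error controls the probability of each transcript of queries. Corollary 5 therefore gives unconditional security against $k$ adaptive encryption and decryption queries after $O(k)$ rounds with independent keys. Theorem 4 is non-trivial at ordinary block sizes: $n=128$ and $m=4$ give $\lambda<2^{-7}$. It also applies to small S-boxes, since words of at least $\log m+18$ bits give $\lambda\le1/2$.

## 2. Background

| Notations | |
|---|---|
| $d$ | size of the domain $\Omega$ |
| $q=p^w,\ m,\ e$ | field size, number of coordinates, degree of $f$ |
| $x_t\mathrel{+}=\varphi$ | the permutation that adds to $x_t$ a function $\varphi$ of the other coordinates |
| $P_H$ | $\mathbb E_{h\in H}\,\pi(h)$, the orthogonal projection onto the $H$-invariant vectors |
| $\omega$ | the character $u\mapsto\exp(2\pi i\,\mathrm{Tr}(u)/p)$ of $\mathbb F_q$ |

Permutations compose from right to left. Logarithms without a base are binary.

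**MaskHash, a bucketing heuristic (Pratap et al., 2020).** We state it with the usual cyclic distance.

**Definition 8.** Let $d=2^n\ge4$. Draw masks $a_j$ and pivots $p_j$, for $1\le j\le K$, independently and uniformly from $\{0,\dots,d-1\}$. The bucket of an index $i$ is the string whose $j$-th bit is the top bit of $((i\oplus a_j)-p_j)\bmod d$.

**Character sums (Lidl and Niederreiter, 1997, Theorem 5.38).** Each additive character of a finite $\mathbb F_q$-vector space has the form $\omega\circ\ell$ for an $\mathbb F_q$-linear functional $\ell$. Also, $\omega(u^p)=\omega(u)$.

**Fact 9 (Weil).** *If $g\in\mathbb F_q[z]$ has degree $j\ge1$ and $p\nmid j$, then $|\mathbb E_a\,\omega(g(a))|\le(j-1)/\sqrt q$.*

We also use *interpolation*: if an $\mathbb F_q$-space of functions contains $\sum_{j<q}t^j\varphi_j$ for every $t\in\mathbb F_q$, then it contains every $\varphi_j$.

**Pairs of projections.**

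**Fact 10.** *Let $P,P'$ be orthogonal projections, and let $P_0$ project onto the intersection of their ranges. Put $Q=I-P$ and $Q'=I-P'$. If $\|PP'-P_0\|\le\eta$, then $\|PP'-P'P\|\le\eta$ and $QQ'+Q'Q\succeq-\eta(Q+Q')$.*

Indeed, by Jordan's lemma the space splits orthogonally into common eigenlines and invariant planes. On the lines both claims are clear. On a plane, $P$ and $P'$ project onto lines at an angle $\theta$ with $0\le\cos\theta\le\eta$. There the commutator has norm $\cos\theta\sin\theta$, and $Q+Q'$ has eigenvalues $1\pm\cos\theta$. Hence $(Q+Q')^2\succeq(1-\eta)(Q+Q')$.

**Permutation groups (Dixon and Mortimer, 1996).**

**Fact 11.** *If the supports of two permutations share exactly one point, their commutator is a 3-cycle. A finite 2-transitive group that contains a 3-cycle contains the alternating group.*

## 3. Detailed Results

### 3.1. MaskShuffle Details

Coordinates are indexed modulo $m$. For a function $g$ on $\mathbb F_q$, let $E_i(g)$ be the permutation $x_{i+1}\mathrel{+}=g(x_i)$. It is even: for odd $p$ it has odd order, and for $p=2$ it acts identically on an even number $q^{m-2}$ of planes. Hence $\sigma$ and all translations are even. Note that $E_i(g)$ and $E_j(h)$ commute unless $j\equiv i\pm1$.

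Fix $\pi$ as in Theorem 4, and put

$$M_i=\mathbb E_{a\in\mathbb F_q}\ \pi\big(E_i(f(\cdot+a))\big).$$

We have $\tau_{-a}E_i(f)\tau_a=E_i(f(\cdot+a_i))$, and the coordinates of a mask are independent. This gives the following.

**Observation 12.** *$\mathbb E_a\,\pi(\tau_{-a}\sigma\tau_a)=M_m\cdots M_2M_1$.*

Put $\eta=e/\sqrt q$. Theorem 4 is trivial if $\lambda\ge1$, so we assume $\lambda<1$. Then $\eta<0.1$ and $q>100e^2$. Set

$$(\kappa,D)=(1,\,e-1)\ \text{ in case (a)},\qquad(\kappa,D)=(2,\,7)\ \text{ in case (b)}.$$

In both cases $z\mapsto z^\kappa$ is a field automorphism, $\kappa\le D$, and $\kappa D<e\le D^2$. Also, every $\binom Dj$ with $0\le j\le D$ is non-zero in $\mathbb F_q$. Define

$$W=\{g(z^\kappa):\deg g\le D\},\qquad V_i=E_i(W),\qquad L_i=\{E_i(cz^{\kappa^2}):c\in\mathbb F_q\}.$$

Then $L_i\subseteq V_i$ are abelian groups. On a first reading one may take $f=z^3$, so that $V_i$ adds a quadratic polynomial and $L_i$ adds a multiple of $x_i$.

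The first lemma shows that one random shift performs, up to a small error, an average over all of $V_i$.

**Lemma 13.** *$M_i$ commutes with $P_{V_i}$, and $\|M_i(I-P_{V_i})\|\le\eta$.*

**Proof** The polynomials $g$ of degree at most $e$ form an abelian group, which acts by $g\mapsto\pi(E_i(g))$. Decompose the space into its eigenspaces. On the eigenspace of $\omega\circ\ell$, the operator $P_{V_i}$ is $1$ if $\ell$ vanishes on $W$ and $0$ otherwise. Write $f(z+a)=\sum_ja^jf_j(z)$. On the same eigenspace, $M_i$ is the scalar

$$\mathbb E_a\ \omega\Big(\sum_{j=0}^e\ell(f_j)\,a^j\Big).\tag{1}$$

It suffices to bound (1) by $\eta$ when $\ell$ does not vanish on $W$.

In case (a), $f_j$ has degree exactly $e-j$, so $f_1,\dots,f_e$ span $W$. The polynomial in (1) then has degree between $1$ and $e<p$, and Fact 9 applies.

In case (b), let $j$ be odd with $17\le j\le31$. The coefficient $\binom tj$ is even for every even $t$, and $\binom{31}j$ is odd. So $f_j$ has only even powers of $z$ and has degree exactly $31-j$. These eight polynomials span $W$, so $\ell(f_j)\ne0$ for one of them. In (1), repeatedly replace a non-constant term $ca^{2t}$ by $\sqrt c\,a^t$. This changes neither the value of (1) nor the coefficients of odd degree at least $17$. The resulting polynomial has odd degree at most $31$, and Fact 9 applies. ∎

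For a function $\varphi$ on $\mathbb F_q^2$, let $S(\varphi)$ be the permutation $x_{i+1}\mathrel{+}=\varphi(x_{i-1},x_i)$. Then

$$E_{i-1}(h)^{-1}S(\varphi)E_{i-1}(h)=S(\varphi^h),\qquad\text{where }\varphi^h(x,y)=\varphi(x,y+h(x)).\tag{2}$$

We regard a univariate $g$ as a function of $y$, so that $S(g)=E_i(g)$.

**Lemma 14.** *Let $U,U'$ be $\mathbb F_q$-subspaces of $W$. Let $H=E_i(U)$ and $H'=E_{i-1}(U')$. Then $\|P_HP_{H'}-P_{\langle H,H'\rangle}\|\le\eta$.*

**Proof** Let $\mathcal N$ be the additive group generated by the functions $g^h$ with $g\in U$ and $h\in U'$. It is an $\mathbb F_q$-space, because $U$ is. By (2), $N=S(\mathcal N)$ is an abelian normal subgroup of $\langle H,H'\rangle=NH'$. Thus $P_{\langle H,H'\rangle}=P_NP_{H'}$.

Since $H\subseteq N$, the difference $Q=P_H-P_N$ is an orthogonal projection. We must bound $\|QP_{H'}\|$. Let $\bar Q$ be the average of $\pi(u)^{-1}Q\pi(u)$ over $u\in H'$. Then

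$$\|QP_{H'}\|^2=\|P_{H'}QP_{H'}\|=\|P_{H'}\bar QP_{H'}\|\le\|\bar Q\|.$$

The operator $\bar Q$ vanishes on $N$-invariant vectors. On the eigenspace of a non-trivial character $\omega\circ\ell$ of $\mathcal N$, it is the scalar

$$\Pr_{h\in U'}\big[\ell(g^h)=0\text{ for all }g\in U\big].$$

Since $\ell\neq0$, we can fix $g\in U$ such that $\ell(g^h)\ne0$ for some $h$. Extend $\ell$ linearly to all functions on $\mathbb F_q^2$. Then $\ell(g^h)=\sum_{x,y}c_{x,y}\,g(y+h(x))$ for some constants $c_{x,y}$. This is a non-zero polynomial of degree less than $e$ in the coordinates of $h$. By the Schwartz–Zippel lemma, it vanishes with probability at most $e/q\le\eta^2$. ∎

The next lemma lets an average over $L_i$ pass through the preceding non-linear step with no error. Put $J_i=\langle V_{i-1},V_i\rangle$.

**Lemma 15.** *$P_{J_i}M_{i-1}P_{L_i}=P_{J_i}M_{i-1}$.*

**Proof** Take $\mathcal N$ as above with $U=U'=W$, so that $S(\mathcal N)\subseteq J_i$. Put $X=x^{\kappa^2}$ and $Y=y^\kappa$. Then $\mathcal N$ is spanned by the functions $g(Y+h(X))$ with $\deg g,\deg h\le D$. In particular, it contains $Y^\kappa$.

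Interpolating $(Y+t\,h(X))^D$ in $t$ shows that $h(X)^D\in\mathcal N$. Now take $h=X^j(X+t)$ with $0\le j<D$ and interpolate again. No binomial coefficient vanishes, so $X^{jD},\dots,X^{jD+D}\in\mathcal N$. Thus $\mathcal N$ contains every polynomial in $X$ of degree at most $D^2$.

Let $F=\sum_jc_jz^j$ have degree at most $e\le D^2$. Then

$$(y-F(x))^{\kappa^2}=Y^\kappa-\sum_jc_j^{\kappa^2}X^j\ \in\ \mathcal N.$$

By (2), the element $u=E_{i-1}(F)$ satisfies $uL_iu^{-1}\subseteq J_i$. Therefore

$$P_{J_i}\pi(u)P_{L_i}=P_{J_i}P_{uL_iu^{-1}}\pi(u)=P_{J_i}\pi(u).$$

Average this identity over $F=f(\cdot+a)$. ∎

**Lemma 16.** *The group $G=\langle V_1,L_2,\dots,L_m\rangle$ is $\mathrm{Alt}(\Omega)$.*

**Proof** All generators are even. We prove the other inclusion in three steps.

*Step 1: linear maps.* For $s\ne t$, let $T(s,t)$ be the set of $j\in\mathbb Z/w\mathbb Z$ such that $x_t\mathrel{+}=cx_s^{p^j}$ lies in $G$ for all $c$. Taking commutators gives

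$$T(r,s)+T(s,t)\subseteq T(r,t)\qquad\text{for distinct }r,s,t.\tag{3}$$

In case (a), $0\in T(i,i+1)$ for all $i$. Following the cycle and using (3), we get $0\in T(s,t)$ for all $s\ne t$.

In case (b), the same argument shows that every $T(s,t)$ is non-empty. Then (3) gives $|T(r,t)|\ge\max(|T(r,s)|,|T(s,t)|)$ for all distinct triples, so all these sets have the same size. Since $z^2,z^4\in W$, we have $1,2\in T(1,2)$. Hence

$$1+T(2,3)=T(1,3)=2+T(2,3).$$

It follows that $T(2,3)$, and so every $T(s,t)$, is all of $\mathbb Z/w\mathbb Z$.

In both cases $G$ contains all elementary matrices, hence $\mathrm{SL}_m(\mathbb F_q)$. Since $W$ contains the constants, $G$ also contains all translations.

*Step 2: univariate functions.* Let $\mathcal A$ be the set of functions $g$ for which $x_t\mathrel{+}=g(x_s)$ lies in $G$. Since $m\ge3$, conjugation by monomial matrices of determinant one shows that $\mathcal A$ is an $\mathbb F_q$-space that does not depend on $(s,t)$. It contains $W$ and $z$.

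By (2), $G$ contains $x_3\mathrel{+}=\varphi(x_1,x_2)$ for every $\varphi$ in the span of the functions $g(x_2+h(x_1))$ with $g,h\in\mathcal A$. Taking $g=z^2$ and interpolating shows that $\mathcal A$ is closed under squaring. For odd $p$, it is therefore closed under products.

For $p=2$, squaring has finite order, so $\mathcal A$ is closed under square roots too. Thus $z^6\in W$ gives $z^3\in\mathcal A$. Taking $g=z^3$ and interpolating shows that $\mathcal A$ is closed under cubing. Interpolating $(\sqrt h+th')^3$ then gives $hh'\in\mathcal A$ for $h,h'\in\mathcal A$.

So $\mathcal A$ is an algebra containing $1$ and $z$, and it contains every function on $\mathbb F_q$.

*Step 3: a 3-cycle.* For $3\le j\le m$, let $G_j$ consist of the permutations of $\mathbb F_q^j$ that lie in $G$ when applied to the first $j$ coordinates. By Step 1, $G_j$ is 2-transitive. Let $\delta$ be the indicator function of $0$, and fix $c\notin\{0,1\}$. By Step 2, $G_3$ contains

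$$x_3\mathrel{+}=\delta(x_2+\delta(x_1))-\delta(x_2)\qquad\text{and}\qquad x_1\mathrel{+}=\delta(x_2+c\,\delta(x_3))-\delta(x_2).$$

Their supports are $\{x_1=0,\ x_2\in\{0,-1\}\}$ and $\{x_3=0,\ x_2\in\{0,-c\}\}$. These meet only at the origin, so Fact 11 gives $G_3\supseteq\mathrm{Alt}(\mathbb F_q^3)$.

Suppose $G_j\supseteq\mathrm{Alt}(\mathbb F_q^j)$ and $j<m$. Then $G_{j+1}$ contains every 3-cycle of $\mathbb F_q^j$ applied to coordinates $1,\dots,j$. By conjugation, the same holds for coordinates $2,\dots,j+1$. Choose one 3-cycle of each kind so that exactly one of the nine pairs of moved points agrees on coordinates $2,\dots,j$. Their supports in $\mathbb F_q^{j+1}$ share exactly one point. Fact 11 completes the induction. ∎

Write $P_1=P_{V_1}$ and $P_i=P_{L_i}$ for $2\le i\le m$. Put $Q_i=I-P_i$ and $\Delta=\sum_iQ_i$.

**Lemma 17.** *$\Delta\succeq0.8\,I$.*

**Proof** If $i$ and $j$ are neighbors on the cycle, Lemma 14 and Fact 10 give $Q_iQ_j+Q_jQ_i\succeq-\eta(Q_i+Q_j)$. Otherwise $Q_i$ and $Q_j$ commute, so $Q_iQ_j\succeq0$. Each index has two neighbors, and so $\Delta^2\succeq(1-2\eta)\Delta$. A vector in the kernel of $\Delta$ is invariant under $\mathrm{Alt}(\Omega)$ by Lemma 16, hence is zero. Every eigenvalue of $\Delta$ is therefore at least $1-2\eta>0.8$. ∎

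**Proof of Theorem 4.** We first show that

$$\|M_m\cdots M_2\,Q_i\|\le3\eta\qquad(2\le i\le m).\tag{4}$$

For $i=2$, the inclusion $L_2\subseteq V_2$ gives $Q_2=(I-P_{V_2})Q_2$, and Lemma 13 applies.

For $i\ge3$, the projection $Q_i$ commutes with $M_2,\dots,M_{i-2}$. All $M_j$ are contractions, so it suffices to bound $\|M_iM_{i-1}Q_i\|$. By Lemma 13, $M_iM_{i-1}$ is within $2\eta$ of $M_iP_{V_i}P_{V_{i-1}}M_{i-1}$. By Lemma 14, the latter is within $\eta$ of $M_iP_{J_i}M_{i-1}$. Finally, $P_{J_i}M_{i-1}Q_i=0$ by Lemma 15. This proves (4).

Let $R=M_m\cdots M_2P_1$. Then $RQ_1=0$. For $i\ge2$ we have $\|P_1Q_i-Q_iP_1\|\le\eta$: the two operators commute unless $i$ is a neighbor of $1$, and then Lemma 14 and Fact 10 apply. So (4) gives $\|RQ_i\|\le4\eta$. By Lemma 17,

$$0.8\,\|R\|^2\le\|R\Delta R^*\|\le\sum_i\|RQ_i\|^2\le16m\eta^2.$$

One more use of Lemma 13 gives

$$\|M_m\cdots M_1\|\le\|R\|+\eta\le(\sqrt{20m}+1)\,\eta\le6\sqrt m\,\eta=\lambda.$$

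Observation 12 completes the proof. ∎

**Proof of Corollary 5.** Write $\sigma_c=\tau_{-c}\sigma\tau_c$. An invertible linear change of the masks shows that $r$-round MaskShuffle is distributed as $\tau_b\sigma_{c_r}\cdots\sigma_{c_1}$, with $b,c_1,\dots,c_r$ independent and uniform.

For $k\le d-2$, the group $\mathrm{Alt}(\Omega)$ is transitive on $\Omega^{(k)}$. So Theorem 4 applies to the functions on $\Omega^{(k)}$ that sum to zero. Suppose an input tuple has law $\mu$ and is independent of the masks. Let $\mu_r$ be the law of its image, and let $\mu_\infty$ be uniform. Then

$$\|\mu_r-\mu_\infty\|_2\le\lambda^r\|\mu-\mu_\infty\|_2\le\lambda^r\|\mu\|_2.\tag{5}$$

Take $\mu$ to be a point mass. Since $|\Omega^{(k)}|\le d^k$, Cauchy–Schwarz gives the bound on statistical distance. The inequality $\|\cdot\|_\infty\le\|\cdot\|_2$ gives the bound on relative error. For $m=3$ and fixed $e$ we have $\lambda=O(d^{-1/6})$, which gives the stated number of rounds. ∎

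### 3.2. Improving the number of rounds of MaskShuffle

By (5), MaskShuffle pays the factor 3 only on the entropy that the tuple still lacks. We supply most of that entropy with a second permutation, under which the masks become the coefficients of a random polynomial. Removing collisions before applying a $k$-wise independent function follows Naor and Reingold (1999).

**Proof of Theorem 6.** Use $m=3$, $q=2^{n/3}$ and $f=z^{31}$. For large $n$ we have $\lambda\le2^{-n/7}$. Put

$$b=\big\lceil4\log k+n\sqrt{s/k}\,\big\rceil,\qquad t=\lceil2sn/b\rceil.$$

If $b\ge n/2$, then $k=O(k\log k/n+\sqrt{ks})$. In that case the $O(k+s)$ rounds of Corollary 5 meet the claimed bound.

Assume $b<n/2$. Let $\mathbb F=\mathbb F_{2^{n-b}}$, let $B\subset\mathbb F$ be an $\mathbb F_2$-subspace of dimension $b$, and fix $\theta\in\mathbb F\setminus B$. Identify $\{0,1\}^n$ linearly with $B\times\mathbb F$, and define the permutation

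$$\rho(x,y)=\big(x,\ (x+\theta)\,y\big).$$

After an initial mask, the scheme has three steps. Each round applies a permutation and then a fresh mask.

**Step 1:** Apply $14t$ rounds with $\sigma$.

**Step 2:** Apply $k$ rounds with $\rho$.

**Step 3:** Apply $7t+\lceil4bk/n\rceil$ rounds with $\sigma$.

Since $t\le1+2\sqrt{ks}$, the total is as claimed. Fix $k$ distinct inputs.

Call Step 1 *bad* if its outputs have at most $k-t$ distinct $x$-parts. Then some forest on the inputs, with $t$ edges, has equal $x$-parts along every edge. There are at most $(k^2/2)^t$ such forests.

Consider one forest under a uniform permutation, and reveal the images from the roots outward. A child matches its parent with conditional probability at most $(2^{n-b}-1)/(2^n-k)$. This is at most $2^{-b}$, because $k\le2^b$. The forest involves at most $2t$ inputs, and on those inputs Step 1 has relative error at most $2^{2tn}\lambda^{14t}\le1$. Hence

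$$\Pr[\text{bad}]\le2\,(k^2/2)^t\,2^{-bt}\le2^{-bt/2}\le\varepsilon/2.$$

Let $(u_i,v_i)$ be the masks of Step 2, and put $c_j=\theta+u_1+\dots+u_{j-1}$. Step 2 sends $(x,y)$ to a point whose second part is

$$y\prod_{j=1}^k(x+c_j)\ +\ \sum_{i=1}^kv_i\prod_{j=i+1}^k(x+c_j).$$

Condition on the $u_i$ and on an outcome of Step 1 that is not bad. The products in the sum are monic polynomials in $x$ of degrees $k-1,\dots,0$. So the sum is a uniformly random polynomial of degree less than $k$, evaluated at $x$. Its values at the distinct $x$-parts, of which there are more than $k-t$, are independent and uniform.

Let $\mu$ be the law of the tuple after Step 2, given that Step 1 is not bad. We have shown that

$$\|\mu\|_2^2\le\|\mu\|_\infty\le2^{-(n-b)(k-t)}\le2^{-nk+bk+nt}.$$

Step 2 ends with a fresh mask, so $\mu$ is invariant under translations. We may therefore treat Step 3 as having its own initial mask, and apply (5). By Cauchy–Schwarz, the final conditional distance from uniform is at most

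$$2^{(bk+nt)/2}\cdot2^{-nt-4bk/7}\le2^{-nt/2}\le\varepsilon/2.$$

Adding the probability of the bad event proves the theorem. ∎

### 3.3. Extending MaskShuffle to every dimension

**Proof of Theorem 7.** For large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker et al., 2001). Taking $x=d^{1/3}$ gives a prime $p$ with $0\le\nu:=d-p^3\le d^{0.85}$.

Let $A$ be the first $p^3$ indices and $B$ the last $p^3$. Identify each with $\mathbb F_p^3$ through base-$p$ digits, and take $f=z^3$. One *pass* applies $\sigma_a$ on $A$ and then $\sigma_{a'}$ on $B$, with independent masks. Each map fixes the remaining indices.

Let $\pi$ be a representation of $\mathrm{Alt}(d)$ without non-zero invariant vectors. Write $P_A=P_{\mathrm{Alt}(A)}$ and $P_B=P_{\mathrm{Alt}(B)}$. By Theorem 4, the averages of the two halves of a pass are within $\lambda$ of $P_A$ and $P_B$ respectively. So the average of a pass has norm at most $\|P_BP_A\|+2\lambda$.

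We claim that $\|P_BP_A\|\le\nu/(d-\nu)$. This is clear for $\nu=0$. Otherwise, choose an even permutation $g$ that interchanges the complements of $A$ and $B$. Then $\|P_BP_A\|=\|P_A\pi(g)P_A\|$.

It suffices to bound this norm in the right regular representation, on the complement of the constants. There the range of $P_A$ is the space of functions on $\mathrm{Alt}(d)/\mathrm{Alt}(A)$, that is, on $\nu$-tuples of distinct indices. The operator $P_A\pi(g)P_A$ averages a function over all tuples disjoint from the given one. Its non-zero eigenvalues are therefore those of the random walk on the Kneser graph (Lovász, 1979), namely

$$(-1)^j\binom{d-\nu-j}{\nu-j}\Big/\binom{d-\nu}{\nu},\qquad0\le j\le\nu.$$

The index $j=0$ corresponds to the constants. The next largest absolute value is $\nu/(d-\nu)$, which proves the claim.

To work with random bits, draw each of the six mask coordinates as a $2\lceil\log d\rceil$-bit integer reduced modulo $p$. This changes the averaged operator by $O(1/d)$. One pass then has norm $O(d^{-0.15})$, which is at most $d^{-1/7}$ for large $d$.

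As in (5), $\lceil7k+7\log_d(1/\varepsilon)\rceil$ passes give relative error $\varepsilon$ for $k\le d-2$. Each pass takes $O(\log d)$ bits and $O(1)$ operations in either direction.

For $k\ge d-1$, use the construction for $d-2$. An even permutation is determined by $d-2$ values, so the result has relative error $\varepsilon$ on $\mathrm{Alt}(d)$. Compose it with a fixed transposition with probability $1/2$. ∎

### 3.4. Consequences for feature hashing

Pratap et al. (2020) observed that $K$ independent random orderings can produce $2^K$ buckets, and introduced MaskHash as a substitute for them. We show that its bucket count is only linear in $K$.

**Proposition 18.** *MaskHash with $K$ pivots produces at most $12K$ distinct buckets in expectation. It separates the indices $2i$ and $2i+1$ with probability at most $4K/d$.*

**Proof** Let a prime denote the lower $n-1$ bits of a word. The $j$-th bit of the bucket of $i$ is the XOR of the top bits of $i$, $a_j$ and $p_j$ with the indicator of $i'\oplus a_j'<p_j'$. This comparison is decided at the highest position where $i'$ differs from $t_j=a_j'\oplus p_j'$. So it is constant on every dyadic interval of values $i'$ that does not contain $t_j$. The $t_j$ are independent and uniform among $d/2$ values, which gives the second claim.

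Starting from $[0,d/2)$, keep halving any dyadic interval that has length greater than one and contains at least two of the $t_j$, counted with multiplicity. On each final interval at most one comparison varies. Allowing for the top bit of $i$, the interval yields at most four buckets. The expected number of halvings at depth $h$ is at most $\min(2^h,K^2/2^{h+1})$. These bounds sum to at most $3K-1$, so there are at most $3K$ final intervals in expectation. ∎

Masks combined with a public permutation have no such limitation.

**Corollary 19.** *Consider a sketching algorithm that permutes the $d$ features uniformly at random and then applies a fixed map to the permuted vector. For large $d$, the permutation can be replaced by one that uses $O(\psi\log d+\log(1/\varepsilon))$ random bits. For every pair of $\psi$-sparse binary vectors, this changes the probability of every event concerning their two sketches by a factor of at most $1\pm\varepsilon$.*

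**Proof** The two sketches depend only on the images of at most $2\psi$ indices. Apply Theorem 7 with $k=\min(2\psi,d)$. ∎

The corollary covers MinHash. It also covers the balanced-bucket versions of the parity and OR sketches of Pratap et al. (2018, 2019). For a particular guarantee, a tailored analysis may need fewer bits. For example, universal hashing already avoids all bucket collisions with constant probability when there are $\Theta(\psi^2)$ buckets. Corollary 19 transfers the whole joint distribution, including arbitrarily small tail probabilities.

**Open Questions:** (i) Can an explicit scheme reach $(1+o(1))k$ rounds when $k=d^{\Omega(1)}$? In that range our bound is a constant factor from optimal. (ii) Does MaskShuffle itself, with its single public permutation, need only $k+o(k)$ rounds? (iii) Does an analogue of Theorem 4, for a bounded number of rounds, hold for the classical Feistel network with $m=2$? Our Lemmas 14–16 all use a third coordinate.
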